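# On the Bistability of Flat-Armature Electromagnets of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**—Relays and solenoid actuators are designed to rest only at the two ends of their stroke. This behavior has been explained with lumped models in which the reluctance grows linearly with the gap. This paper determines when it follows from the three-dimensional magnetostatic equations, with all fringing and leakage included. The core and coil have arbitrary shape. The armature is a flat linear half-space that translates against a linear spring. For unsaturated cores, the equilibrium curve has at most one fold if the iron has no overhang within a distance of the closed armature equal to the compression of the spring. This distance is optimal. Without such a condition, every twice continuously differentiable equilibrium curve can be approximated, up to an offset and a rescaling of the voltage, and any number of stable positions can coexist. We also prove a sufficient test for bistability that holds for all unsaturated cores, and a bound on the magnetic stiffness that allows saturation.

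## I. Introduction

Relays, contactors and on/off valves are useful because they have two states. A coil magnetizes an iron core, which attracts an armature against a spring. The armature crosses its whole stroke at one voltage and returns at a lower one. A device that stalled halfway would leave a contact unloaded or a valve partly open.

The magnetic force is usually obtained in one of two ways. Magnetic equivalent circuits give formulas, but they prescribe the flux paths and treat fringing approximately [2]. Finite element models solve the field equations, but for one geometry at a time.

Stability has been studied with the first approach. Ramirez-Laboreo, Sagues, Moya-Lasheras and Serrano-Seco [1] placed a reluctance that is affine in the gap in a hybrid model with two stops. For an unsaturated core, their equilibrium curve has a single fold. Positions on the closed side of the fold are unstable, so a device whose stroke lies on that side is bistable. They left flux fringing for future work. The same fold is the pull-in point of electrostatic [3] and magnetostatic [4] microactuators, whose dynamics has been analyzed for prescribed force laws [5], [6].

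Few properties of the force are known for all shapes. Kenneth and Klich [7] proved that the Casimir force between mirror-image bodies is attractive. Bachas [8] showed that the interaction energy of such a pair is concave in the distance, also in magnetostatics. Levin and Johnson [9] showed that attraction can fail without symmetry. Concavity says that the force grows as the gap closes. It does not determine the number of folds, which depends on the next derivative.

To our knowledge, no previous result identifies the cores for which the diagram of [1] is correct. This paper gives an optimal geometric condition, for a flat armature modeled as a half-space. A core has an *overhang* where, moving away from the armature, the permeability drops, as it does behind a pole shoe or behind the yoke. For unsaturated iron, the main results are as follows.

- If the first overhang is at least one spring compression away from the closed armature, there is at most one fold, whatever the coil and the rest of the core (Theorem 1).
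- No smaller multiple of that distance suffices (Theorem 4).
- If overhangs are unrestricted, every shape of equilibrium curve can be approximated, within a narrow voltage window and with a heavily preloaded spring (Theorem 5).

Theorem 2 bounds the magnetic stiffness of any core, with or without saturation. Theorem 3 turns these results into global switching conditions for unsaturated devices.

## II. Modeling

### A. Field model

Points are written $x=(x',y)$ with $x'\in\mathbb R^2$, and the permeability of air is one. The stator lies in $y\ge0$. It is described by a measurable permeability $1\le\mu\le\bar\mu<\infty$, with $\mu=1$ for $y<0$, and by a field $T\in L^2(\mathbb R^3;\mathbb R^3)$ that vanishes for $y<0$. A coil current $i$ produces the current density $i\operatorname{curl}T$. The stator is *finite* if $\mu-1$ and $T$ have bounded support.

The armature fills $y<-z$, where $z>0$ is the gap, and has constant permeability $\mu_a\in(1,\infty)$. Let $\mu_z$ be the resulting permeability of the whole space. The inductance is given by the two classical variational principles

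$$
L(z)=\min_\Phi\int\mu_z|T+\nabla\Phi|^2=\max_{\operatorname{div}B=0}\int\Big(2\,T\cdot B-\frac{|B|^2}{\mu_z}\Big).\tag{1}
$$

The attractive force is $G(z)i^2$, where $G=-L'/2$. Magnetic hysteresis and eddy currents are neglected, and saturation is considered only in Section III-B.

The stator has **no overhang below height $h$** if $y\mapsto\mu(x',y)$ is nondecreasing on $(0,h)$ for almost every $x'$. For a homogeneous C-, E- or pot core with straight or tapered legs, $h$ can be taken as the height of the flat back face of the yoke. Nothing is required of the coil, or of the iron above $h$.

Let $\mathcal H=L^2(\mathbb R^2)$, let $D=\sqrt{-\Delta_{x'}}$, and put

$$
\rho=\frac{\mu_a-1}{\mu_a+1},\qquad X=\rho e^{-2zD}.
$$

The following multiple-reflection formula is of the type used in [7].

**Lemma 1.** *There are $f\in\mathcal H$ and a self-adjoint operator $r\ge0$ with $\|r\|<1$, both independent of the armature, such that*

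$$
L(z)=L_\infty+2\langle f,X(1-rX)^{-1}f\rangle.\tag{2}
$$

*Here $L_\infty$ is the inductance without armature, and $D^{-1/2}f$ is the corresponding potential $\Phi$ on $y=0$. The function $L$ is analytic in $\operatorname{Re}z>0$, where $|L|\le C(\bar\mu,\mu_a)\|T\|^2$.*

*Proof.* Prescribe $\Phi=D^{-1/2}a$ on $y=0$, with $a\in\mathcal H$. The least value of the first integral in (1) over $y>0$ has the form $\langle a,S_0a\rangle-2\langle a,b\rangle+c_0$. Comparison with the harmonic extension, whose Dirichlet integral is $\|a\|^2$, gives $1\le S_0\le\bar\mu$. Hence $S_0=(1+r)(1-r)^{-1}$ with $r$ as stated.

By Fourier transformation, the least value over $y<0$ is $\langle a,(1+X)(1-X)^{-1}a\rangle$. Minimize the sum over $a$, using

$$
\Big(S_0+\frac{1+X}{1-X}\Big)^{-1}=\tfrac12(1-r)-\tfrac12(1-r)X(1-rX)^{-1}(1-r).
$$

This gives (2) with $f=\frac12(1-r)b$, which is the minimizer when $X=0$. Finally, $\|f\|^2\le L_\infty\le\bar\mu\|T\|^2$, and $\|X\|\le\rho<1$ for $\operatorname{Re}z>0$. ∎

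By Cauchy's estimates, all derivatives of $L$ vanish as $z\to\infty$. We assume that $f\ne0$, which means that the field reaches the armature.

### B. Dynamics of switching actuators

The armature has mass $m$ and viscous damping $c>0$. The spring has stiffness $k_s$ and rest position $z_s$, and the stops satisfy $0<z_1<z_2<z_s$. With coil resistance $R$ and constant voltage $u$, the free motion obeys

$$
m\ddot z+c\dot z=k_s(z_s-z)-G(z)i^2,\qquad \frac{d}{dt}\big(L(z)i\big)=u-Ri.\tag{3}
$$

Each stop exerts a reaction that points into the stroke and does no positive work. Bounces are therefore allowed. If $1/L$ is affine, (3) is the basic model of [1].

A position $z<z_s$ is an equilibrium of (3) exactly when $|u|=U(z)$, where

$$
U(z)=R\sqrt{\frac{k_s(z_s-z)}{G(z)}}.\tag{4}
$$

We call $U$ the *equilibrium curve*, and its interior local extrema *folds*. Section IV shows that equilibria are stable where $U$ decreases and unstable where it increases.

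## III. Analysis in continuous mode

### A. Unsaturated model

The derivatives of the force are computed first. Define

$$
Y=X^{1/2},\quad r_z=YrY,\quad S=\frac{1+r_z}{1-r_z},\quad p=(1-r_z)^{-1}Yf,\quad g=Dp.
$$

Both $p$ and the range of $S-1$ lie in the range of the smoothing operator $Y$. This justifies the manipulations with $D$ below. Primes denote derivatives in $z$.

**Lemma 2.** *The force satisfies*

$$
G=2\langle p,Dp\rangle>0,\qquad G'=-4\langle g,Sg\rangle<0,\tag{5}
$$

$$
G''=8\langle Sg,DSg\rangle-4\langle g,S'g\rangle=12\langle Sg,DSg\rangle-4\langle g,Dg\rangle.\tag{6}
$$

*Proof.* Equation (2) reads $L-L_\infty=2\langle Yf,(1-r_z)^{-1}Yf\rangle$. We have $Y'=-DY$, $r_z'=-(Dr_z+r_zD)$ and $Yf=(1-r_z)p$. Therefore

$$
L'=-4\langle(1-r_z)p,Dp\rangle-4\langle r_zp,Dp\rangle=-4\langle p,Dp\rangle,
$$

$$
p'=(1-r_z)^{-1}\big(r_z'p-D(1-r_z)p\big)=-Sg.
$$

These identities give (5) and the first form of (6). The second form follows from

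$$
S'=2(1-r_z)^{-1}r_z'(1-r_z)^{-1}=D-SDS.\tag{7}
$$

The signs in (5) hold because $p\ne0$, $D$ is injective and $S\ge1$. ∎

The geometry enters through $S'$. Let $S_1(z)$ denote the operator $S$ with $\rho$ replaced by one. Then

$$
\langle a,S_1(z)a\rangle=\min\Big\{\int_{y>-z}\mu|\nabla\Phi|^2:\ \Phi(\cdot,-z)=D^{-1/2}a\Big\}.\tag{8}
$$

To see this, put $r_1=e^{-zD}re^{-zD}$ and $a=(1-r_1)v$. In the layer $-z<y<0$, the harmonic function $D^{-1/2}(e^{-yD}-e^{yD}r)e^{-zD}v$ matches the response $S_0$ of the stator at $y=0$, so it is the minimizer. At $y=-z$, its trace is $D^{-1/2}(1-r_1)v$ and its outward derivative is $D^{1/2}(1+r_1)v$. Their pairing is $\langle a,S_1a\rangle$.

The next lemma is a variational form of Rellich's identity [10], confined to a layer.

**Lemma 3.** *If there is no overhang below $h$, then $S'\le S/(h+z)$.*

*Proof.* Let $\tilde z>z$ and $\sigma=(h+\tilde z)/(h+z)$. The map $\theta(y)=h-\sigma(h-y)$ stretches $[-z,h]$ onto $[-\tilde z,h]$. It moves every point downward, so $\mu(x',\theta(y))\le\mu(x',y)$.

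Transport a competitor in (8) by $\theta$, leaving it unchanged above $h$. Its energy in the layer becomes

$$
\int\mu(x',\theta(y))\big(\sigma|\nabla_{x'}\Phi|^2+\sigma^{-1}|\partial_y\Phi|^2\big)\le\sigma\int\mu|\nabla\Phi|^2.
$$

Thus $S_1(\tilde z)\le\sigma S_1(z)$, and so $S_1'\le S_1/(h+z)$. By (7), this is equivalent to $2(h+z)r_1'\le1-r_1^2$. Since $r_z=\rho r_1$,

$$
2(h+z)r_z'\le\rho(1-r_1^2)\le1-r_z^2.
$$

Applying (7) again gives the claim. ∎

Let $\ell=-G/G'>0$ be the decay length of the force. From (4),

$$
\frac{2U'}{U}=\frac1{\ell}-\frac1{z_s-z},\tag{9}
$$

so $U'$ has the sign of $z_s-z-\ell(z)$.

**Theorem 1 (single fold).** *Let the stator be unsaturated, with no overhang below $h$. Then $(h+z)\ell(z)$ is nondecreasing in $z$. If, in addition,*

$$
h+z_1\ge z_s-z_1,\tag{10}
$$

*there is $z_b\in[z_1,z_s)$ such that $U'>0$ on $[z_1,z_b)$ and $U'<0$ on $(z_b,z_s)$.*

*Proof.* The Cauchy–Schwarz inequality gives

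$$
\langle g,Sg\rangle^2=\langle Dp,Sg\rangle^2\le\langle p,Dp\rangle\langle Sg,DSg\rangle.
$$

By (5), this says that $8\langle Sg,DSg\rangle\ge G'^2/G$. Together with (6) and Lemma 3, it yields

$$
G''\ge\frac{G'^2}{G}+\frac{G'}{h+z}.\tag{11}
$$

Since $\ell'=-1+GG''/G'^2$, inequality (11) is $\ell'\ge-\ell/(h+z)$. This is the first claim.

Under (10), the function $(h+z)(z_s-z)$ is strictly decreasing on $[z_1,z_s]$. Hence so is $(h+z)(z_s-z-\ell(z))$. The latter is negative at $z_s$, and by (9) it has the sign of $U'$. ∎

### B. Model with magnetic saturation

Let the stator now have an energy density $w(x,B)$. We assume that $w$ is $C^2$ in $B$, attains its minimum value zero at $B=0$, and has a Hessian between $\bar\mu^{-1}$ and $1$. The armature remains linear.

Write $\rho=e^{-2\nu}$ and $b=D^{-1/2}B_y|_{y=0}$. For a given normal flux, the least energy below $y=0$ is $\frac12\langle b,(1-X)(1+X)^{-1}b\rangle$. The co-energy is therefore

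$$
W(z,i)=\max_{\operatorname{div}B=0}J(z,B),
$$

$$
J(z,B)=\int_{y>0}\big(iT\cdot B-w(x,B)\big)-\tfrac12\langle b,\tanh(zD+\nu)b\rangle.
$$

Let $B$ be the unique maximizer. The force is $F=-\partial_zW=-\partial_zJ(z,B)$. Define

$$
Q=\int_{\mathbb R^3}B\cdot\partial_B^2w\;B,
$$

with $w=|B|^2/(2\mu_z)$ for $y<0$. Without saturation, $Q=Li^2$.

Convexity of $W$ in $z$ is the analogue of the result of [8]. The next theorem adds a quantitative term.

**Theorem 2 (stiffness bound).** *For every such stator, whenever $F>0$,*

$$
W(z+t,i)\ge W(z,i)-Ft+\frac{2F^2}{Q}t^2+o(t^2).\tag{12}
$$

*An interior equilibrium with $Q<4k_s(z_s-z)^2$ is a strict local maximum of the potential $\frac12k_s(z-z_s)^2-W(z,i)$ at fixed current. Without saturation, $1/L$ is concave, that is,*

$$
-G'\ge4G^2/L.\tag{13}
$$

*Proof.* The function $\tanh$ is concave on $(0,\infty)$, so it lies below its tangents there. Also, $B$ is a critical point of $J(z,\cdot)$. Hence

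$$
\begin{aligned}
W(z+t,i)&\ge J\big(z,(1+\tau)B\big)-t(1+\tau)^2F\\
&=W(z,i)-\tfrac12Q\tau^2+o(\tau^2)-t(1+\tau)^2F.
\end{aligned}
$$

The choice $\tau=-2tF/Q$ gives (12). The second claim follows by substituting $F=k_s(z_s-z)$. The third follows from $W=Li^2/2$, $F=Gi^2$ and $Q=Li^2$. ∎

### C. Discussion

Condition (10) compares the distance from the closed armature to the first overhang with the compression of the spring. For scale, the rest position estimated in [1] for a commercial relay is $z_s=2.85$ mm. With that value, a few millimeters of core without overhang are enough.

The basic model of [1] is the equality case of (13). Among force laws with the same $L$ and $G$ at a given position, it has the least magnetic stiffness that the field equations allow.

Since $\|r\|<1$, formula (2) and Theorem 1 extend to $\rho=1$. This limit is an infinitely permeable armature. By reflection, it also describes two finite mirror-image cores wound so as to attract each other.

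## IV. Analysis under hybrid dynamics

### A. Convergence and stability

We return to the unsaturated model and include the stops. Put $I=u/R$ and

$$
\Pi(z)=\tfrac12k_s(z-z_s)^2-\tfrac12L(z)I^2,\qquad \Pi'=\frac{G}{R^2}\,(u^2-U^2).\tag{14}
$$

The equilibria have $i=I$ and $\dot z=0$. Their positions are the interior zeros of $\Pi'$, the stop $z_1$ if $\Pi'(z_1)\ge0$, and the stop $z_2$ if $\Pi'(z_2)\le0$. They are finite in number, because $\Pi$ is analytic and nonconstant. The following lemma uses the classical energy argument.

**Lemma 4.** *Every solution defined for all $t\ge0$ converges to an equilibrium. An equilibrium is asymptotically stable if its position is a strict local minimum of $\Pi$ on $[z_1,z_2]$, and unstable otherwise.*

*Proof.* Let $\mathcal E=\frac12m\dot z^2+\frac12L(i-I)^2+\Pi(z)$. In free motion,

$$
\dot{\mathcal E}=-c\dot z^2-R(i-I)^2,
$$

and contacts do not increase $\mathcal E$. Thus the state is bounded, and $\dot z$ and $i-I$ are square integrable. Since $i$ is Lipschitz, $i\to I$.

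Suppose that $z(t_n)\to z^*$ with $t_n\to\infty$. Then $z(t_n+\cdot)\to z^*$ uniformly on $[0,1]$. Pass to the limit in the mechanical equation against a nonnegative test function. This gives $\Pi'(z^*)=0$ at an interior point, and the corresponding inequality at a stop. The limit set of $z$ is therefore finite and connected, so it is a point. As $\mathcal E$ converges, so does $\dot z^2$, and its limit must be zero.

A strict local minimum of $\Pi$ gives a strict local minimum of $\mathcal E$, which proves asymptotic stability. Near any other equilibrium there are states of lower energy. Solutions starting there cannot converge to it, so they leave a fixed neighborhood that contains no other equilibrium. ∎

### B. Switching conditions

Let $u_1=U(z_1)$ and $u_2=U(z_2)$.

**Theorem 3 (bistability).** *Let the stator be unsaturated, and assume one of the following.*

*(a) There is no overhang below a height $h$ satisfying (10), and $\ell(z_2)\le z_s-z_2$.*

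*(b) The stator is arbitrary, and*

$$
L(z_2)\,(u_2/R)^2\le4k_s(z_s-z_2)^2.\tag{15}
$$

*Then $u_1<u_2$, and no interior equilibrium is stable at any voltage. Every solution defined for all $t\ge0$ converges to $z_2$ if $|u|<u_1$, and to $z_1$ if $|u|>u_2$. For $u_1<|u|<u_2$, both stops are asymptotically stable and there is exactly one other equilibrium.*

*Proof.* By (14) and Lemma 4, it suffices to show that $U'>0$ on $[z_1,z_2)$. In case (a), $U'(z_2)\ge0$ by (9), so Theorem 1 gives $z_2\le z_b$.

In case (b), (13) gives $\ell\le L/(4G)$ and $(L/G)'=-2-LG'/G^2\ge2$. Moreover, $(u_2/R)^2=k_s(z_s-z_2)/G(z_2)$. For $z<z_2$ we obtain

$$
\ell(z)\le\frac{L(z_2)}{4G(z_2)}\le z_s-z_2<z_s-z,
$$

and (9) completes the proof. ∎

### C. Discussion

Under (10), bistability is decided at the open stop alone. If $\ell(z_2)>z_s-z_2$, the stable interior positions are exactly those in $(z_b,z_2)$. Otherwise there are none. These are Cases 2 and 3 of [1], now obtained from the field equations.

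Test (15) needs no knowledge of the geometry. It says that the magnetic energy at pick-up is at most four times the energy stored in the spring. For the basic model of [1], it reduces exactly to $z_2\le z_b$.

## V. Constructive demonstration

This section shows that (10) is optimal and describes what can happen without it. The examples are built as periodic structures and then cut to finite size.

### A. Periodic stators

A *periodic stator* is independent of $x_2$ and periodic in $x_1$. Its field $T$ is smooth and lies in the $(x_1,y)$-plane, and $\mu-1$ and $T$ vanish for large $y$. Inductances and inner products are taken per unit area. Lemmas 1 and 2 and formula (8) hold with the same proofs, with $\mathcal H$ the periodic functions of mean zero.

**Lemma 5.** *Let $G_1,\dots,G_J$ be the force curves of periodic stators with a common armature, and let $\alpha_j>0$. Then $\sum_j\alpha_jG_j$ is a limit of force curves of finite stators, locally uniformly in $z>0$ and with all derivatives. The construction uses the same materials and preserves the absence of overhang below any given height.*

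*Proof.* Take disjoint $n\times n$ squares $\Omega_j\subset\mathbb R^2$. Let $\chi_j$ be smooth cutoffs supported in them, equal to one except on a rim of unit width, and with uniformly bounded gradients. Above $\Omega_j$, use the permeability of stator $j$ and the coil $\sqrt{\alpha_j}\chi_jT_j$. Use air elsewhere, and call the resulting inductance $L_{[n]}$.

Fix $z$. In the periodic problems, the two extrema in (1) are approached by smooth periodic fields $\Phi_j$ and $B_j=\operatorname{curl}(A_j\hat x_2)$, with $\Phi_j$ and $A_j$ of bounded support in $y$. Insert

$$
\Phi=\sum_j\sqrt{\alpha_j}\,\chi_j\Phi_j,\qquad B=\operatorname{curl}\sum_j\sqrt{\alpha_j}\,\chi_jA_j\hat x_2
$$

in (1). The rims and incomplete periods contribute $O(n)$. The resulting upper and lower bounds show that $n^{-2}L_{[n]}(z)\to\sum_j\alpha_jL_j(z)$.

By Lemma 1, the functions $n^{-2}L_{[n]}$ are uniformly bounded in $\operatorname{Re}z>0$. Vitali's theorem then gives convergence of all derivatives. The factor $n^{-2}$ is absorbed by rescaling $T$. ∎

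### B. A core with a nonconvex force

**Lemma 6.** *For every $\varepsilon>0$ there are a periodic stator made of air and one linear iron, with no overhang below height $1$, an armature permeability $\mu_a<\infty$ and a gap $d>0$ such that*

$$
G''(d)<0,\qquad d+\ell(d)<1+\varepsilon.\tag{16}
$$

*Proof.* **Step 1: reduction to a Neumann problem.** Take $\rho=1$ for the moment. Place the iron in $y\ge d$ and set $z=d$. For $q\in\mathcal H$, let $V$ minimize

$$
\int_{y>-d}\mu|\nabla V|^2-2\langle q,V(\cdot,-d)\rangle,
$$

and let $E$ be its trace, normalized to have mean zero. By (8), $S_1D^{1/2}E=D^{-1/2}q$. Since $S_1^{-1}-1$ is smoothing, $E\in H^1$. For $p=D^{-1/2}E$, the right sides of (5) and (6) give

$$
G=2\|E\|^2,\qquad G'=-4\langle E,q\rangle,\qquad G''=12\|q\|^2-4\|\partial_1E\|^2.\tag{17}
$$

These values can be approached by an actual coil. Approximate $(1-r_z)p$ in $H^{3/2}$ by trigonometric polynomials, each of which is $Yf$ for a trigonometric polynomial $f$. The corresponding vectors $p$ converge in $H^{3/2}$, so the three quantities converge.

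It remains to realize such an $f$. Let $\Phi_f=D^{-1/2}e^{yD}f$, and let $A$ be its periodic harmonic conjugate, so that $\nabla\Phi_f=(\partial_yA,-\partial_1A)$. Choose a smooth $\eta(y)$ equal to one for $y\le d/3$ and to zero for $y\ge2d/3$. Put

$$
T=\big(\partial_y(\eta A),-\partial_1(\eta A)\big)-\nabla(\eta\Phi_f).
$$

This coil lies in the air layer $d/3\le y\le2d/3$. The field $T+\nabla(\eta\Phi_f)$ is divergence free and vanishes in the iron. It is therefore the field without armature, and its potential on $y=0$ is $D^{-1/2}f$.

Strict inequalities persist for $\rho<1$ close to one, by (2). It thus suffices to find $\mu$, $q$ and an arbitrarily small $d$ such that

$$
\|\partial_1E\|^2>3\|q\|^2,\qquad \frac{\|E\|^2}{2\langle E,q\rangle}<1+\frac\varepsilon2.\tag{18}
$$

**Step 2: ideal combs.** Fix $\kappa<1/2$ with $1/(2\kappa)<1+\varepsilon/2$. For small $s>0$, put $N=\lceil4/(\kappa s^2)\rceil$ and $P=Ns$, so that $sP\to4/\kappa$ as $s\to0$.

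The comb $K_+$ consists of the roof $[s/2,P-s/2]\times\{1\}$ and the fins $\{(j-\frac12)s\}\times[0,1]$ for $1\le j\le N$. Let $K_-$ be its mirror image under $x_1\mapsto-x_1$, and repeat both with period $2P$. Neighboring combs are separated by slots of width $s$. Set $q=\pm\kappa$ under the roof of $K_\pm$, and $q=0$ in the slots.

Consider the problem of Step 1 with $d=0$ and $\mu=1$, among functions that are constant on each comb. By symmetry, $V=\pm v$ on $K_\pm$.

Outside the cells under the roofs, $V=vV_0$, where $V_0$ has least energy among functions with values $\pm1$ on $K_\pm$. In particular $|V_0|\le1$. Its energy $C$ over one period satisfies

$$
8/s\le C\le8/s+O\big(\log(P/s)\big).
$$

The lower bound is the Cauchy–Schwarz inequality across the two slots. For the upper bound, use the trapezoidal wave that equals $\pm1$ on the roofs and is linear in the slots, extended harmonically above $y=1$. Its $j$th Fourier coefficient is $O(\min\{1/j,\,P/(sj^2)\})$, which gives the logarithm. Minimizing $Cv^2-4\kappa(P-s)v$ now gives

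$$
v=2\kappa(P-s)/C\to1.
$$

In each cell, identified with $(0,s)\times(0,1)$, we have $V=\pm(v+\kappa\psi)$. Here $\psi$ is harmonic, vanishes on the fins and the roof, and satisfies $-\partial_y\psi=1$ on the floor. If $1=\sum_jc_j\sin(j\pi t/s)$ on $(0,s)$, then

$$
\psi(t,0)=\sum_jc_j\frac{s}{j\pi}\tanh\Big(\frac{j\pi}s\Big)\sin\Big(\frac{j\pi t}s\Big).
$$

The mean square of this trace is $O(s^2)$, and that of its derivative is at least $\tanh^2(\pi/s)$. Across each slot, $E$ changes by $2v$. As $s\to0$, it follows that

$$
\|q\|^2\to\kappa^2,\qquad\|E\|^2\to1,\qquad\langle E,q\rangle\to\kappa,
$$

$$
\|\partial_1E\|^2\ge\kappa^2\Big(1-\frac sP\Big)\tanh^2\frac\pi s+\frac{4v^2}{sP}\to\kappa^2+\kappa.
$$

The last norm is understood as infinite if $E\notin H^1$. Because $\kappa<1/2$, we have $\kappa^2+\kappa>3\kappa^2$. Hence (18) holds for small $s$, which we now fix.

**Step 3: real iron.** Thicken the combs by $\delta<s/2$, sideways and upward, and give them permeability $M$. There is no overhang below height $1$.

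As $M\to\infty$, the minimizers converge weakly in energy to the minimizer among functions that are constant on the thickened combs. As $\delta\to0$, these converge to the minimizer of Step 2. Indeed, the admissible subspaces increase, and their union is dense, since a finite-energy function that vanishes on finitely many segments is a limit of functions that vanish near them.

For fixed $\delta$ and $M$, move the iron a distance $2d$ away from the Neumann plane. As $d\to0$, the coefficients converge boundedly almost everywhere, so the minimizers converge again.

In all three limits, the traces converge weakly in $H^{1/2}$ and hence strongly in $L^2$, while $\|\partial_1E\|$ is lower semicontinuous. Choosing first $\delta$, then $M$, then $d$, we preserve (18). ∎

### C. Optimality and arbitrary equilibrium curves

**Theorem 4 (optimality).** *For all $h,\varepsilon>0$ there is a device with a finite unsaturated stator, no overhang below $h$, and $z_s<(1+\varepsilon)h$, such that $U'(z_2)>0$ and $U$ has a strict local minimum in $(z_1,z_2)$. In particular, it has stable interior positions. Condition (10) therefore cannot be weakened to $h\ge\vartheta(z_s-2z_1)$ for any $\vartheta<1$.*

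*Proof.* By dilation we may take $h=1$. Lemmas 5 and 6 give a finite stator satisfying (16). Set $z_s=d+\ell(d)$. The function $z_s-z-\ell(z)$ vanishes at $d$, and its derivative there is $-GG''/G'^2>0$. By (9), $U'$ changes from negative to positive at $d$. Choose $z_1<d<z_2$ close to $d$. ∎

**Theorem 5 (arbitrary curves).** *Let $0<z_1<z_2$, $\gamma\in C^2[z_1,z_2]$ and $\varepsilon>0$. There are a finite stator made of air and one linear iron, an armature permeability, a rest position $z_s>z_2$ and constants $\bar u,\Delta>0$ such that*

$$
\Big\|\frac{U-\bar u}{\Delta}-\gamma\Big\|_{C^2[z_1,z_2]}<\varepsilon.
$$

*In particular, a device with one coil and one linear spring can have arbitrarily many stable positions at the same voltage.*

*Proof.* Let $G_*$ be a force curve from Lemma 6. Dilating and recessing its stator produces $G_*(\xi+z/\sigma)$ for any $\xi,\sigma>0$. Let $\mathcal C$ be the convex cone generated by these functions. By Lemma 5, its nonzero elements are $C^2$ limits of force curves of finite stators.

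For every $n\ge2$, the derivative $G_*^{(n)}$ takes both signs. Otherwise, repeated integration from infinity would show that $G_*''$ has the sign of $G_*>0$ everywhere, contrary to (16).

Let $\mathcal K$ be the closure in $C^2[z_1,z_2]$ of the sum of $\mathcal C$ and the affine functions. Suppose that the closed convex cone $\mathcal K$ contains all polynomials of degree less than $n$, as it does for $n=2$. Then it contains

$$
\lim_{\sigma\to\infty}\sigma^n\Big[G_*\Big(\xi+\frac z\sigma\Big)-\sum_{j<n}\frac{G_*^{(j)}(\xi)}{j!}\frac{z^j}{\sigma^j}\Big]=\frac{G_*^{(n)}(\xi)}{n!}z^n.
$$

Both signs occur, so $\mathcal K$ contains $\pm z^n$. By induction and the density of polynomials, $\mathcal K=C^2[z_1,z_2]$.

Hence some element of $\mathcal C$ equals $\alpha-\beta z-\gamma_1$, with $\|\gamma_1-\gamma\|_{C^2}<\varepsilon/2$. Fix $t>0$ such that $\beta_1=\beta+t|G_*'(1)|>0$, and add $t\sigma G_*(1+z/\sigma)$ to this element. As $\sigma\to\infty$, the sum satisfies, in $C^2$,

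$$
G=\beta_1(z_s-z)-\gamma_1+O(1/\sigma),\qquad z_s:=\frac{\alpha+t\sigma G_*(1)}{\beta_1}\to\infty.
$$

Substitution in (4) gives

$$
U=\bar u+\Delta\big(\gamma_1+O(1/\sigma)\big),\qquad \bar u=R\sqrt{k_s/\beta_1},\qquad\Delta=\frac{\bar u}{2\beta_1z_s}.
$$

Fix a large $\sigma$, and then approximate $G$ by the force curve of a finite stator.

For the last claim, choose $\gamma$ with as many simple downward zero crossings as desired, and take $\varepsilon$ small. By (14) and Lemma 4, each crossing gives an asymptotically stable position at $u=\bar u$. ∎

## VI. Conclusions

For an unsaturated core facing a flat armature, the single fold of the lumped model follows from the field equations whenever the first overhang is at least one spring compression away from the closed armature. Fringing and leakage can then move the fold, but they cannot create another one. The distance is optimal, and without it the equilibrium curve can have any shape. The energy test (15) certifies bistability for every unsaturated core.

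The results have definite limits. The armature is a linear half-space in translation. With saturation, only the stiffness bound is proved. The examples of Section V are mathematical constructions: those of Theorem 4 have a short stroke, and those of Theorem 5 have a large preload and a small ratio $\Delta/\bar u$. Finite or hinged armatures, and the number of folds under distributed saturation, remain open.

## References

[1] E. Ramirez-Laboreo, C. Sagues, E. Moya-Lasheras, and E. Serrano-Seco, "On the stability of electromechanical switching devices," arXiv:2207.12993.

[2] H. C. Roters, *Electromagnetic Devices*. New York: Wiley, 1941.

[3] H. C. Nathanson, W. E. Newell, R. A. Wickstrom, and J. R. Davis, "The resonant gate transistor," *IEEE Trans. Electron Devices*, vol. 14, 1967.

[4] Y. Nemirovsky, I. Zelniker, O. Degani, and G. Sarusi, "A methodology and model for the pull-in parameters of magnetostatic actuators," *J. Microelectromech. Syst.*, vol. 14, 2005.

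[5] G. Flores, "On the dynamic pull-in instability in a mass-spring model of electrostatically actuated MEMS devices," arXiv:1603.02060.

[6] Y. Ichida, K. Kakuno, and D. Yamane, "Dynamics and structure of pull-in and touchdown behavior in parallel-plate electrostatic MEMS actuators via geometric approaches," arXiv:2606.06796.

[7] O. Kenneth and I. Klich, "Opposites attract: A theorem about the Casimir force," *Phys. Rev. Lett.*, vol. 97, 160401, 2006.

[8] C. P. Bachas, "Comment on the sign of the Casimir force," arXiv:quant-ph/0611082.

[9] M. Levin and S. G. Johnson, "Is the electrostatic force between a point charge and a neutral metallic object always attractive?" arXiv:1007.2175.

[10] F. Rellich, "Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral," *Math. Z.*, vol. 46, 1940.
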